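# Limits of Linear Monotonic Reformulation and Bound Tightening for Ideal Multi-Component Distillation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines the bound tightening strategy of Mertens, Kunde, Kienle and Michaels for distillation columns with constant relative volatilities $\alpha_1>\dots>\alpha_n$. The strategy aggregates components to obtain monotonic profiles and propagates intervals from tray to tray. For forward propagation in the stripping section, we prove a sharp threshold. If $2\alpha_2\le\alpha_1+\alpha_n$, small intervals stay small at every operating point. Otherwise, *every* linear reformulation with non-decreasing profiles overestimates exponentially in the number of trays at some operating point. For the aggregated variables, the supremum of the asymptotic growth factor per tray is exactly $1/(1-e^{-2})$. We then construct infeasible four-component design problems with at most $u+2$ trays on which branching on the design variables requires $2^{\Omega(u)}$ nodes. This holds even with exhaustive tray-wise forward and backward propagation, monotonicity and fixed-point constraints, and the convex hull of each single equation. Propagating unnormalized mole fractions refutes the same instances with polynomially many nodes.

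## 1 Introduction

This paper is concerned with the quality of variable bounds in deterministic global optimization of distillation columns. A tray-by-tray model has many variables, but a few design variables determine all the others. One would therefore like narrow ranges of the design variables to give narrow bounds on every tray.

Ballerstein et al. [3] developed a bound tightening strategy for binary mixtures that rests on monotonic concentration profiles. Mertens, Kunde, Kienle and Michaels [10] extended it to ideal multi-component mixtures. They proved that the total mole fraction of the $k$ most volatile components is monotonic along the column, propagated bounds in these variables, and reported large savings for columns with up to 25 trays. Interval methods for distillation were also studied computationally in [2]. We know of no earlier worst-case analysis of the strategy in [10].

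The strategy is a form of feasibility based bound tightening (FBBT), see [4,13]. Repeatedly enclosing images of boxes in boxes can cause exponential overestimation. This is the wrapping effect [11,12], which for linear recursions is governed by the spectral radius of the matrix of absolute values. Branching on a subset of the variables is known as reduced-space branch-and-bound [6], and [8] shows that its convergence order depends on the constraint propagation used. Exponential lower bounds on tree sizes for integer programs can be found in [5].

We determine when wrapping occurs in a distillation column, how strong it can be, and what it costs.

- No linear reformulation with non-decreasing profiles avoids exponential overestimation in the stripping section when $2\alpha_2>\alpha_1+\alpha_n$. The aggregation of [10] avoids it for small intervals in all other cases, so it is optimal in this class (Theorem 2).
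- For the aggregated variables, we find the exact supremum of the growth factor over all mixtures with a given ratio $\alpha_n/\alpha_1$ (Theorem 3).
- Monotonicity constraints, fixed-point constraints, backward propagation and equation-wise convexification do not repair the loss. With four components, trees that branch only on design variables can need exponential size, although a different propagation admits polynomial size (Theorem 6).

Section 2 recalls the model. Section 3 analyzes forward propagation. Section 4 presents the lower bound for branch-and-bound, whose main construction is carried out in Appendix A.

## 2 Distillation Column Model

We use the model of [10] with feed flow one and volatilities $\alpha_1>\dots>\alpha_n>0$. A *composition* is a vector $x\ge0$ with sum one. Its *aggregated* form $X$ has the entries $X_k=x_1+\dots+x_k$, $k<n$. We identify $x$ with $X$, and likewise for other letters. The phase equilibrium is
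$$f(x)_i=\alpha_ix_i/N(x),\qquad N(x)=\textstyle\sum_j\alpha_jx_j .$$

Let $z,d,b$ be the compositions of feed, distillate and bottom product. Let $V,D,B$ be the vapor, distillate and bottom flows, and let $\nu_s,\nu_r\in[0,1]$. Superscripts number the trays of each section from its outer end, up to $u+1$. The stripping and rectifying sections satisfy
$$x^1=b,\qquad y^l=f(x^l),\qquad x^{l+1}=\nu_sy^l+(1-\nu_s)b,\tag{1}$$
$$\hat y^1=d,\qquad \hat y^l=f(\hat x^l),\qquad \hat y^{l+1}=\nu_r\hat x^l+(1-\nu_r)d.\tag{2}$$
Binary variables select the section lengths $l_s,l_r\in\{1,\dots,u\}$. The column has $l_s+l_r+1$ trays, and
$$z=Dd+Bb,\qquad \nu_rV=V-D,\qquad \nu_s(V+B)=V,\qquad x^{l_s+1}=\hat x^{l_r+1}.\tag{3}$$
The feed tray balance of [10] follows from these equations. An instance also prescribes purities and bounds on the flows and on the number of trays.

In the stripping section we write $\nu=\nu_s$ and $\Phi(x)=\nu f(x)+(1-\nu)b$. An *operating point* is a pair $(\nu,b)$ with $0<\nu<1$ and $b>0$. We use the following facts.

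**Monotonicity.** We have $f(X)\ge X$, and the sequences $X^l_k$ and $Y^l_k$ are non-decreasing in $l$ [10, Section 5.1 and Corollary 2].

**Linearization.** The next two identities are classical, cf. [1,15]. First,
$$x^l=\zeta^l/\|\zeta^l\|_1,\qquad \zeta^l=M^{l-1}b,\qquad M=\nu\,\mathrm{diag}(\alpha)+(1-\nu)b\alpha^{T}.\tag{4}$$
Second, Underwood's linear forms $U_\theta(x)=\sum_i\alpha_ix_i/(\alpha_i-\theta)$ satisfy $U_\theta(f(x))=1+\theta U_\theta(x)/N(x)$. Hence
$$U_\theta(\Phi(x))=\frac{\nu\theta}{N(x)}U_\theta(x)+\nu+(1-\nu)U_\theta(b).\tag{5}$$

**Jacobian.** Put $g_k=\alpha_k-\alpha_{k+1}$. Let $A_0$ be the lower triangular matrix with diagonal $\alpha_1,\dots,\alpha_{n-1}$ whose entries below the diagonal in column $q$ equal $g_q$. In aggregated variables, the Jacobian of $\Phi$ is
$$J(x)=\frac{\nu}{N(x)}A(Y),\qquad A(Y)=A_0-Yg^{T},\qquad y=f(x).\tag{6}$$

**Fixed points.** At an operating point, $M$ is positive. By the Perron–Frobenius theorem, $x^l$ converges to the unique fixed point $x^*>0$ of $\Phi$. The eigenvalues of $J(x^*)$ are the other eigenvalues of $M$ divided by its Perron root, so the spectral radius satisfies $\operatorname{spr}J(x^*)<1$. Moreover,
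$$\tau:=\nu\alpha_1/N(x^*)=1-(1-\nu)b_1/x_1^*<1 .$$
Every $\tau\in(0,1)$ occurs together with every positive composition $x^*$. Indeed, take $\nu=\tau N(x^*)/\alpha_1$ and $b_i=x_i^*(1-\tau\alpha_i/\alpha_1)/(1-\nu)$.

## 3 Overestimation under Monotonic Reformulations

### 3.1 Amplification Factor

A *linear reformulation* uses the coordinates $TX$ for an invertible matrix $T$. It is *monotonic* if each coordinate is non-decreasing along every stripping profile. This holds exactly when $T\ge0$. Sufficiency follows from [10]. For necessity, let $b$ tend to a binary mixture of the components $k$ and $k+1$. Then $X^2-X^1$ tends to a positive multiple of the $k$-th unit vector.

Fix an operating point and a small $\delta>0$. In the chosen coordinates, let $Q^1$ be the cube of half-width $\delta$ around $b$. Let $Q^{l+1}$ be the smallest box containing
$$\{\nu'f(x)+(1-\nu')b':\ x\in Q^l\text{ a composition},\ b'\in Q^1,\ |\nu'-\nu|\le\delta\}.$$
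For $T=I$ these are the boxes computed by Lemmas 4 and 6 of [10], since the bounds in those lemmas are attained.

Let $\tilde J$ be the Jacobian of $\Phi$ at $x^*$ in the chosen coordinates. The *amplification factor* is $\mu=\operatorname{spr}|\tilde J|$, with absolute values taken entrywise. The following form of the standard wrapping estimate explains its role.

**Lemma 1** *The following holds for all sufficiently small $\delta$, with constants $c,C,l_0>0$ independent of $\delta$ and $l$.*

(a) *If $\mu<1$, then $\operatorname{diam}Q^l\le C\delta$. If $\lambda>\max\{1,\mu\}$, then $\operatorname{diam}Q^l\le C\delta\lambda^l$.*

(b) *If $1<\lambda<\mu$, there is a coordinate in which $Q^l$ extends at least $c\min\{1,\delta\lambda^l\}$ to both sides of $x^l$, for all $l\ge l_0$.*

*Proof* Let $r\ge0$ and $R=[-r,r]$. As $x\to x^*$ and $s\to0$, the extreme values of $\Phi_k$ on $x+sR$ are
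$$\Phi_k(x)\pm s\big((|\tilde J|r)_k+o(1)\big).$$

(a) For any $\lambda'>\mu$, choose $r>0$ with $|\tilde J|r<\lambda'r$. Then $Q^l\subseteq x^l+s_lR$, where $s_{l_0}=O(\delta)$ and $s_{l+1}\le\lambda's_l+O(\delta)$ for $l\ge l_0$, as long as $s_l$ is below a fixed constant. Take $\lambda'<1$ or $\lambda'<\lambda$, respectively. In the second case the claim is trivial once that constant is exceeded.

(b) Choose $r\ge0$, $r\neq0$, with $|\tilde J|r=\mu r$. For $l\ge l_0$ and $s$ below a fixed constant, $Q^l\supseteq x^l+sR$ implies $Q^{l+1}\supseteq x^{l+1}+\lambda sR$. Varying only $b'$ shows that $Q^{l_0}$ contains the cube of half-width $(1-\nu)\delta$ around $x^{l_0}$. The claim follows by induction. □

### 3.2 Stripping Section

**Theorem 2**

(a) *If $2\alpha_2\le\alpha_1+\alpha_n$, the aggregated variables have $\mu<1$ at every operating point.*

(b) *If $2\alpha_2>\alpha_1+\alpha_n$, every monotonic linear reformulation has $\mu>1$ at some operating point.*

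*Proof* Put $\tilde A(Y)=TA(Y)T^{-1}$, so that $\mu=(\tau/\alpha_1)\operatorname{spr}|\tilde A(Y^*)|$.

(a) Row $k$ of $|A(Y)|$ has the sum $\alpha_1+Y_k(2\alpha_{k+1}-\alpha_1-\alpha_n)\le\alpha_1$. Hence $\mu\le\tau<1$.

(b) Since $\tau$ can be arbitrarily close to one, it suffices to find a positive composition $y$ with $\operatorname{spr}|\tilde A(Y)|>\alpha_1$. Scale the rows of $T\ge0$ so that $T\mathbf 1=\mathbf 1$. From $A_0\mathbf 1=\alpha_1\mathbf 1$ we get $\tilde A(0)\mathbf 1=\alpha_1\mathbf 1$. If $\operatorname{spr}|\tilde A(0)|>\alpha_1$, we are done by continuity.

Otherwise there is $p\ge0$, $p\ne0$, with $p^T|\tilde A(0)|=\alpha_1p^T$. Then $p^T(|\tilde A(0)|-\tilde A(0))\mathbf 1=0$. All terms are non-negative, so $p^T\tilde A(0)=\alpha_1p^T$. Thus $p^TT$ is a left eigenvector of $A_0$ for the simple eigenvalue $\alpha_1$, that is, a multiple of the unit vector $\mathbf e_1^T$. As $p,T\ge0$, some row of $T$ equals $\mathbf e_1^T$. We may assume it is the first.

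Fix a positive composition $y$ and let $s\downarrow0$. With $\tilde g^T=g^TT^{-1}$, the first row of $\tilde A(sY)$ is $\alpha_1\mathbf e_1^T-sY_1\tilde g^T$. For $\sigma=(-1,1,\dots,1)^T$ we have $(T\sigma)_1=-1$ and $|(T\sigma)_q|\le1$. Therefore
$$\sum_{q>1}|\tilde g_q|-\tilde g_1\ \ge\ \tilde g^TT\sigma=g^T\sigma=2\alpha_2-\alpha_1-\alpha_n>0.\tag{7}$$

Deleting the first row and column of $\tilde A(0)$ leaves a matrix with eigenvalues $\alpha_2,\dots,\alpha_{n-1}$. Hence the system
$$r_1=1,\qquad(\tilde A(sY)r)_q=(\alpha_1+s^2)r_q\quad(q>1)$$
has a solution $r=\mathbf 1+O(s)>0$. By (7), for small $s$,
$$(|\tilde A(sY)|r)_1\ge\alpha_1+sY_1(2\alpha_2-\alpha_1-\alpha_n)-O(s^2)\ge\alpha_1+s^2 .$$
So $|\tilde A(sY)|r\ge(\alpha_1+s^2)r$, and the spectral radius exceeds $\alpha_1$. □

Next we determine how large the amplification can be.

**Theorem 3** *For the aggregated variables, every operating point satisfies*
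$$\mu<1+\frac{1-\alpha_n/\alpha_1}{e^2-1}.$$
*For each value of $\alpha_n/\alpha_1$, the right-hand side is the supremum over all $n$, all intermediate volatilities and all operating points. The overall supremum is $1/(1-e^{-2})=1.1565\ldots$*

*Proof* Let $|A(Y^*)|r=\lambda r$ with $r>0$ and $g^Tr=1$. Since $\mu<\lambda/\alpha_1$, we may assume $\lambda>\alpha_1$. Put $S_k=\sum_{q\le k}g_qr_q$. On $(S_{k-1},S_k]$ define $Y(s)=Y_k^*$ and $H(s)=s+Y(s)(1-2s)$. Row $k$ of the eigenvalue equation reads
$$(\lambda-\alpha_{k+1})r_k=H(S_k).$$

For $s\in(S_{k-1},S_k]$, put $a=\alpha_{k+1}+(S_k-s)/r_k$, which runs through $[\alpha_{k+1},\alpha_k)$. The slope of $H$ on this interval is at most one, so
$$r_k(\lambda-a)=H(S_k)-(S_k-s)\le H(s).$$
Substituting, summing over $k$ and applying the Cauchy–Schwarz inequality gives
$$\ln\frac{\lambda-\alpha_n}{\lambda-\alpha_1}=\int_{\alpha_n}^{\alpha_1}\frac{da}{\lambda-a}\ \ge\int_0^1\frac{ds}{H(s)}\ \ge\Big(\int_0^1H(s)\,ds\Big)^{-1}\ge2 .$$
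The last step uses $\int_0^1Y(s)(1-2s)\,ds\le0$, which holds because $Y$ is non-decreasing. Thus $\lambda\le\alpha_1+(\alpha_1-\alpha_n)/(e^2-1)$.

For sharpness, fix $\alpha_1$ and $\alpha_n$, let $n\ge4$, and put $\beta=1-2/(n-1)$. Define $\lambda$ and the intermediate volatilities by
$$\lambda-\alpha_k=\beta^{n-k}(\lambda-\alpha_n),\qquad k=1,\dots,n-1 .$$
At $Y=\frac12\mathbf 1$ we have $|A(Y)|=\mathrm{diag}(\alpha_{k+1})+\frac12\mathbf 1g^T$. The positive vector $r_k=1/(\lambda-\alpha_{k+1})$ satisfies $g^Tr=2$, so it is an eigenvector with eigenvalue $\lambda$. Let $Y^*\to\frac12\mathbf 1$ and $\tau\to1$. Finally let $n\to\infty$, so that $\beta^{n-1}\to e^{-2}$. □

### 3.3 Rectifying Section

The transformation (30) of [10] turns a rectifying section into a stripping section with volatilities $1/\alpha_n>\dots>1/\alpha_1$. It maps aggregated boxes to aggregated boxes. This yields the following.

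**Corollary 4** *Theorems 2 and 3 hold for propagation down the rectifying section, with the threshold $2\alpha_2\le\alpha_1+\alpha_n$ replaced by $2/\alpha_{n-1}\le1/\alpha_1+1/\alpha_n$.*

For three components, both sections have $\mu<1$ everywhere exactly when $\alpha_2$ lies between the harmonic and the arithmetic mean of $\alpha_1$ and $\alpha_3$. The reference mixture $(6,4,1.2,1)$ of [10] violates both conditions. Of the fifteen multi-component test instances in [10], only *adis3* satisfies both.

### 3.4 Other Coordinates

Neither monotonicity nor linearity can be dropped from Theorem 2(b). For $x>0$, the function $\theta\mapsto U_\theta(x)$ increases from $-\infty$ to $\infty$ on $(\alpha_{k+1},\alpha_k)$. Let $\theta_k(x)$ be its root there. These roots are the classical coordinates of nonlinear wave theory [9,14]. Their smooth inverse is determined by $f(x)_i=\prod_k(\alpha_i-\theta_k)/\prod_{j\ne i}(\alpha_i-\alpha_j)$. The proof of Lemma 1(a) applies to them unchanged.

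**Proposition 5** *At every operating point, $\mu<1$ holds in the coordinates $(x_2,\dots,x_n)$ and in the coordinates $(\theta_1,\dots,\theta_{n-1})$. Each $\theta_k$ is non-increasing along the stripping profile.*

*Proof* After eliminating $x_1$, the Jacobian has the entries $\nu(\alpha_i1_{i=j}+y_i(\alpha_1-\alpha_j))/N\ge0$. Hence $\mu=\operatorname{spr}J(x^*)<1$.

Let $\theta=\theta_k(x^l)$. If the constant term in (5) were negative, then $U_\theta(x^j)<0$ for all $j$, which is false for $j=l$. Thus $U_\theta(x^{l+1})\ge0$, and so $\theta_k(x^{l+1})\le\theta$.

For $\theta=\theta_k(x^*)$, the constant term in (5) vanishes. Hence $\Phi$ preserves each level set $\{\theta_k=\theta_k(x^*)\}$. Its Jacobian at $x^*$ is therefore diagonal in these coordinates, and again $\mu=\operatorname{spr}J(x^*)<1$. □

By Lemma 1(a), the true profiles and their fixed points thus vary by only $O(\delta)$, uniformly in $l$. The growth in Lemma 1(b) is entirely overestimation.

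This corrects the closing remark of [10, Section 5.2], by which the propagated bounds are monotonic in the section length and bounded by the fixed points. If $\mu>1$, a bound from forward propagation eventually exceeds all fixed points of the parameter box by a constant, however small $\delta$ is.

## 4 A Lower Bound for Branch-and-Bound

### 4.1 Setting

We consider the aggregated model with all redundant constraints proposed in [10]. In the stripping section these are the inequalities
$$X^l_k\le X^{l+1}_k,\qquad Y^l_k\le Y^{l+1}_k,\qquad X^l_k\le X^*_k,\qquad Y^l_k\le Y^*_k\tag{8}$$
and the equations defining the fixed point. We group the constraints into *blocks*:

- **(B1)** for each $l\le u$, all equations of step $l$ in (1), together with $Y^l\ge X^1$ and the requirement that the vectors involved are compositions;
- **(B2)** each single inequality in (8);
- **(B3)** all remaining constraints together.

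To *tighten* a box with a block means to replace it by the smallest box containing all its points that satisfy the block. This is at least as strong as Lemmas 4–7 of [10] and as FBBT on single constraints.

The *relaxation* over a box replaces each scalar equation $Y_k^l=f_k(X^l)$ of the stripping section by the convex hull of its solutions in the box. All other constraints are kept exactly.

The *design variables* are $V,D,B,\nu_s,\nu_r$, the section lengths with their binaries, and the single or aggregated entries of $b$ and $d$. A *reduced-space tree* splits the range of one design variable at each inner node. Every node may tighten with all blocks, in any order and arbitrarily often. A leaf is discarded when its box or its relaxation is empty.

For comparison, we use bounds derived from (4). Let $\zeta^{l,\rm lo}$ and $\zeta^{l,\rm up}$ result from inserting the lower and upper bounds of $\nu$, $1-\nu$ and $b$. All coefficients are non-negative, so
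$$\zeta_i^{l,\rm lo}/\|\zeta^{l,\rm up}\|_1\ \le\ x_i^l\ \le\ \zeta_i^{l,\rm up}/\|\zeta^{l,\rm lo}\|_1.\tag{9}$$
This costs $O(n)$ operations per tray. The rectifying section is treated in the same way, with $1/\alpha_i$ in place of $\alpha_i$.

**Theorem 6** *There is $c>0$ with the following property. For every sufficiently large multiple $u$ of 20, there is an infeasible instance with $\alpha=(10+10/u,\,10,\,9,\,1)$, at most $u+2$ trays and rational data of $O(\log u)$ bits such that:*

(a) *every reduced-space tree that proves infeasibility by tightening and relaxation as above has at least $2^{cu}$ leaves;*

(b) *with the bounds (9) and interval evaluation, a reduced-space tree with $u^{O(1)}$ leaves proves infeasibility.*

The idea is that the two light components separate slowly, while the aggregated variables $X_2,X_3$ wrap. The resulting boxes admit profiles that separate the light pair faster than any true profile does.

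### 4.2 Instances

Put $\varepsilon=1/u$ and $\Theta=\{19/2,\,7\}$. Let $L$ be the set of compositions with $U_\theta(x)=0$ for both $\theta\in\Theta$. Let $p(s)$ be the point of $L$ with $x_1=e^sx_2$. At $\varepsilon=0$, the linear system defining $p(s)$ is nonsingular and gives
$$(x_1+x_2,x_3,x_4)=\tfrac1{266}(6,5,255),\qquad N=\tfrac{180}{133},\qquad (Y_2,Y_3)=(\tfrac16,\tfrac7{24}).\tag{10}$$
Hence $p(s)$ is positive and smooth in $(s,\varepsilon)$ for $s\in[-1,3]$ and small $\varepsilon$.

For $t\ge0$, define $\nu(t)$ and $w(t)\in\mathbb R^4$ by
$$w_1=w_2=t,\qquad \nu+\textstyle\sum_iw_i=1,\qquad \nu+U_\theta(w)=0\quad(\theta\in\Theta).\tag{11}$$
The coefficient matrix of $(\nu,w_3,w_4)$ is nonsingular and independent of $\varepsilon$. The solution is affine in $t$, with $\nu(0)=\nu_0:=18/133$ and $(w_3,w_4)(0)=(1,459)/532$.

We have the partial fraction expansion
$$h(a):=\frac{(a-9)(a-1)}{(a-19/2)(a-7)}=\nu_0+\frac{17}{95}\,\frac a{a-19/2}+\frac{24}{35}\,\frac a{a-7}.$$
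Put $h_1=h(\alpha_1)=6+O(\varepsilon)$. For all $V\in\mathbb R$ and $w\in\mathbb R^4$, it follows that
$$\nu_0\big(V+\textstyle\sum_iw_i-1\big)+\tfrac{17}{95}\big(V+U_{19/2}(w)\big)+\tfrac{24}{35}\big(V+U_7(w)\big)=V-\nu_0+h_1w_1+6w_2.\tag{12}$$
In particular, $\nu(t)=\nu_0-(h_1+6)t$.

Let $\gamma>0$ be a small constant with $e^{1+\gamma}$ rational. It is fixed in Appendix A. The instance has the feed $z=p(1+\gamma)$, at most $u+2$ trays, $B,D\in[0,1]$, and
$$0\le V\le\nu(\varepsilon^2),\qquad b_1\le(\varepsilon^2+\varepsilon^3)/(1-\nu_0).\tag{13}$$
The bound on $b_1$ is its only purity requirement.

The instance is infeasible by a constant factor in the number of trays. We show this by combining the arguments of Underwood [15] and Fenske [7].

**Lemma 7** *For large $u$, there is no design with at most $(1+\gamma/2)u$ trays that satisfies (1), (2), (13) and the variable bounds, with compositions $b,d$, and satisfies (3) up to errors $O(\varepsilon^3)$.*

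*Proof* Suppose there is one. Fix $\theta\in\Theta$ and put
$$c_s=\nu_s+(1-\nu_s)U_\theta(b),\qquad c_r=1-(1-\nu_r)U_\theta(d).$$
If $c_s<0$, then $U_\theta(b)<0$, and (5) gives $U_\theta(x^{l_s+1})\le c_s$. If $c_r<0$, then $U_\theta(d)>1$, so $U_\theta(\hat x^1)>0$. The recursion
$$\theta U_\theta(\hat x^{l+1})/N(\hat x^{l+1})=\nu_rU_\theta(\hat x^l)-c_r$$
then gives $U_\theta(\hat x^{l_r+1})\ge|c_r|/10$. By the last equation in (3), $\max\{c_s,c_r\}\ge-O(\varepsilon^3)$.

Since $U_\theta(z)=0$, both $(V+B)c_s$ and $Vc_r$ equal $V+U_\theta(Bb)+O(\varepsilon^3)$. So $V+U_\theta(Bb)\ge-O(\varepsilon^3)$, and (12) yields
$$(\nu_0-V)+\nu_0(V+B-1)\le B(h_1b_1+6b_2)+O(\varepsilon^3).\tag{14}$$
Here $V+B-1=\nu_rV+O(\varepsilon^3)\ge-O(\varepsilon^3)$.

Next, induction in (1) and (2) gives
$$b_2x_1^{l}\le(1+\varepsilon)^{l-1}b_1x_2^{l},\qquad d_1\hat x_2^{l}\le(1+\varepsilon)^{l}d_2\hat x_1^{l}.$$
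From $Dd_1=z_1+O(\varepsilon^2)$ we get $d_2/d_1\le e^{-1-\gamma}+o(1)$. Also,
$$11\,\hat x_1^{l_r+1}\ge\hat y_1^{l_r+1}\ge(1-\nu_r)Vd_1=z_1+o(1).$$
So the ratios $x_2/x_1$ of the two sections agree at the feed tray up to $o(1)$. As $(1+\varepsilon)^{l_s+l_r+1}\le e^{1+\gamma/2}$, we obtain $b_2\le(e^{-\gamma/2}+o(1))b_1$.

The right-hand side of (14) is therefore $O(\varepsilon^2)$. This forces $V=\nu_0+o(1)$ and $B=1-\nu_0+o(1)$, so that $Bb_1\le(1+o(1))\varepsilon^2$. Dividing (14) by $\varepsilon^2$ and using (13) gives $12\le6(1+e^{-\gamma/2})+o(1)$, a contradiction. □

### 4.3 Tree Sizes

For $t\in[\varepsilon^2,\varepsilon^2+\varepsilon^3]$, define the *candidate design*
$$V=D=\nu_s=\nu(t),\quad B=1-\nu(t),\quad\nu_r=0,\quad b=\frac{w(t)}{1-\nu(t)},\quad d=\frac{z-w(t)}{\nu(t)},\quad l_s=u,\quad l_r=1.$$
It satisfies (13). The next lemma says that even an exponentially short interval of candidates cannot be discarded. It is proved in Appendix A.

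**Lemma 8** *There are constants $\kappa,\gamma>0$, with $e^{1+\gamma}$ rational, such that the following holds for large $u$ and $\delta=(1+\kappa)^{-u/10}$. For every closed interval $I\subseteq[\varepsilon^2,\varepsilon^2+\varepsilon^3]$ of length $2\delta$, there is a box $Q$ within the variable bounds such that:*

(i) *each design variable ranges in $Q$ over its values at the candidates $t\in I$;*

(ii) *tightening with any block leaves $Q$ unchanged;*

(iii) *the relaxation over $Q$ is non-empty.*

*Proof (Theorem 6)* The instance is infeasible by Lemma 7.

(a) Each design variable is a linear-fractional, hence monotonic, function of $t$. So the candidates that satisfy the branching conditions of a leaf form an interval. These intervals cover $[\varepsilon^2,\varepsilon^2+\varepsilon^3]$.

Suppose one of them is longer than $2\delta$, and take the box $Q$ for a subinterval $I$. Tightening preserves inclusions. By (i) and (ii), every box on the path to that leaf contains $Q$. By (iii), the leaf is not discarded. Hence there are at least $\varepsilon^3/(2\delta)\ge2^{cu}$ leaves.

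(b) Let $\eta=\varepsilon^4$. Enumerate the section lengths. Cut the ranges of the thirteen variables $V,D,B,\nu_s,\nu_r,b_i,d_i$ at the points $(1+\eta)^{-j}$ and $1-(1+\eta)^{-j}$, for $j\le2u^2/\eta$. This gives $u^{O(1)}$ cells, with edges of length at most $\eta$. Discard those that contain no compositions $b,d$.

In a remaining cell, each quantity inserted into (4) has either a ratio of bounds at most $1+\eta$ or an upper bound at most $e^{-u^2}$. Hence, in both sections,
$$\zeta^{l,\rm up}\le(1+\eta)^{2l}\zeta^{l,\rm lo}+e^{O(u)-u^2}\mathbf 1,\qquad\|\zeta^{l,\rm up}\|_1\ge e^{-O(u)}.$$
The intervals (9) thus have width $O(u\eta)=O(\varepsilon^3)$. If interval evaluation of (3) did not discard the cell, any of its points with compositions $b,d$ would contradict Lemma 7. □

## 5 Conclusion

Among linear reformulations with non-decreasing profiles, the aggregation of [10] avoids wrapping for the largest possible set of mixtures. Outside this set, every such reformulation overestimates exponentially at some operating point. For the aggregated variables, the asymptotic growth stays below 16% per tray, which is consistent with the good results reported for short columns. For long columns, unnormalized mole fractions and Underwood roots are natural alternatives.

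Theorem 6 is asymptotic, and we have not made its constant explicit. It does not cover branching on the concentrations of inner trays, optimization based bound tightening, or joint convexification of several equations. General-purpose solvers may use these techniques. We also leave open whether three components suffice for such a lower bound.

## A Proof of Lemma 8

We choose small constants in the order $\kappa$, $\omega$, $\gamma\le\omega^3$, and then take $u$ large. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on these choices. All boxes refer to aggregated coordinates, and $\Box S$ is the smallest box containing $S$.

Write $I=[\bar t-\delta,\bar t+\delta]$, $\Phi_t=\nu(t)f+w(t)$ and $\Phi=\Phi_{\bar t}$. Put
$$\chi=(1,\varepsilon,\varepsilon),\qquad R=[-1,1]\times[-6,6]\times[-1,1].$$
Note that $\delta$ is smaller than every fixed power of $\varepsilon$.

**Step 1: The segment $L$.** The vector with entries
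$$v_i=\frac{(\alpha_i-19/2)(\alpha_i-7)}{\prod_{j\ne i}(\alpha_i-\alpha_j)}$$
has $\sum_i v_i=0$ and $U_\theta(v)=0$ for $\theta\in\Theta$, because third divided differences of quadratics vanish. So $v$ is the direction of $L$. We have $v_1>0>v_2$, and as $\varepsilon\to0$,
$$\varepsilon v_1\to\tfrac1{60},\qquad v_3\to-\tfrac18,\qquad v_4\to-\tfrac{17}{216}.$$
Thus all aggregated coordinates increase with $x_1/x_2$ along $L$. Since $P_1'(s)\to\frac3{133}e^s/(1+e^s)^2$, we obtain
$$c\chi_k\le P_k'(s)\le C\chi_k\qquad(-1\le s\le3).\tag{15}$$

By (5) and (11), $\Phi_t$ maps $L$ into itself. With $y=f(p(s))$, we have $\Phi_t(p(s))=p(\varphi_t(s))$, where
$$\varphi_t(s)=s+\ln(1+\varepsilon)+\ln\frac{1+t/(\nu y_1)}{1+t/(\nu y_2)} .$$
For $s\in[0,2]$ this gives
$$\varphi_t(s)=s+\varepsilon+O(\varepsilon^2),\qquad\partial_s\varphi_t=1+O(\varepsilon^2),\qquad\partial_t\varphi_t=\frac{1/y_1-1/y_2}{\nu}+O(\varepsilon^2).\tag{16}$$
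In particular, $-C\le\partial_t\varphi_t\le-c$ for $s\in[1/40,2]$.

**Step 2: Profiles from the bottom.** Let $x^l$ be the profile (1) of a candidate $t$. From $x_2^{l+1}\ge10\nu x_2^l/N(x^l)$ we get
$$\prod_{j<l}\frac{10\nu}{N(x^j)}\le\frac1{b_2}\le u^2 .$$
By (5), $|U_\theta(x^l)|\le Cu^2(19/20)^l$ for $\theta\in\Theta$. By induction, $1\le x_1^l/x_2^l\le(1+\varepsilon)^{l-1}$. Put $s_l=\ln(x_1^l/x_2^l)$. For $\sqrt u\le l\le u$ it follows that
$$x^l=p(s_l)+O(\varepsilon^3),\qquad s_{l+1}=s_l+\varepsilon+O(\varepsilon^2),\qquad s_l=\varepsilon l+o(1).\tag{17}$$
The fixed point $x^*(t)$ lies on $L$ and has $x_1^*\ge x_2^*$. By (16), $x_1^*/x_2^*>e^2$. Hence $X^*(t)\ge Z$.

From now on, $x^l$ is the profile for $\bar t$. A *chain* starts at $b(t)$ for some $t\in I$ and applies this $\Phi_t$ in the steps $l<u/20$. In each later step it applies $\Phi_{t_l}$ for an arbitrary $t_l\in I$. Let $\mathcal A^l$ be the set of $l$-th points of chains.

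Over $I$, the entries of $M$ and $b$ vary by factors $1+O(u^2\delta)$. By (4), $\mathcal A^l$ lies within $O(u^3\delta)$ of $X^l$.

For $l=u/10$, the set $\mathcal A^l$ contains the segment $\{\Phi_t(X^{l-1}):t\in I\}$, whose midpoint is $X^l$. By (15)–(17), each coordinate of $\partial_t\Phi_t(X^{l-1})$ has modulus at least $c\varepsilon$. Hence
$$\Box\mathcal A^{l}\supseteq X^l+\varepsilon^2\delta R\qquad(l=u/10).\tag{18}$$

**Step 3: Profiles from the top.** Put $\sigma_{u+2}(t)=1+\gamma$, and $\sigma_l(t)=\varphi_t^{-1}(\sigma_{l+1}(t))$ for $u/2\le l\le u+1$. By (16), for these $l$,
$$\sigma_l=\varepsilon l+\gamma+O(\varepsilon),\qquad c\le\partial_t\sigma_l\le Cu .$$
The set $\mathcal E^l=\{P(\sigma_l(t)):t\in I\}$ therefore lies within $O(u\delta)$ of $P(\sigma_l(\bar t))$, and
$$\Box\mathcal E^l\supseteq P(\sigma_l(\bar t))+\varepsilon^2\delta R.\tag{19}$$
The candidate's distillate is $d(t)=f(p(\sigma_{u+1}(t)))$, so it is a composition.

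**Step 4: Two tubes joining the ends.** Define a path $m^l$ as follows.

- For $l\le0.4u$, let $m^l=X^l$, and keep $s_l$ from (17).
- For $l\ge0.6u$, redefine $s_l=\sigma_l(\bar t)$ and let $m^l=P(s_l)$.
- In between, interpolate $s_l$ linearly and let $m^l=P(s_l)$.

For $l\ge\sqrt u$ we then have $s_{l+1}-s_l=(1+O(\gamma))\varepsilon$.

Let $\psi_l$ be zero outside $(0.3u,0.7u)$, equal to $\omega$ on $[0.4u,0.6u]$, and linear in between. Define the centers $K^l_\pm=m^l$ if $\psi_l=0$, and $K^l_\pm=P(s_l\pm\psi_l)$ otherwise. By (15)–(17),
$$m^{l+1}-m^l\ge c\varepsilon^2\mathbf 1,\qquad K_\pm^{l+1}-K_\pm^l\ge c\varepsilon^2\mathbf 1\qquad(l\ge\sqrt u).\tag{20}$$
The defect $K_\pm^{l+1}-\Phi(K_\pm^l)$ is $O(\omega\varepsilon)$ for $0.3u\le l<0.7u$ and zero otherwise.

Define radii for $0.1u\le l\le0.9u$ by
$$\rho_{0.1u}=\varepsilon^2\delta,\qquad\rho_{l+1}=\rho_l+\kappa\min\{\rho_l,\varepsilon^2\}\quad(l<u/2),\qquad\rho_{u-l}=\rho_l .$$
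Then $\rho_l\le\varepsilon$ throughout. Moreover, $\rho_l\ge\varepsilon^2$ on $[0.2u,0.8u]$ and $\rho_l\ge\kappa\varepsilon/10$ on $[0.3u,0.7u]$. For $\omega$ small in terms of $\kappa$, every defect has maximum norm at most $\kappa\rho_l$.

Put $\mathcal T_\pm^l=K_\pm^l+\rho_lR$. We claim that, for either sign, the pairs $(X,\Phi(X))\in\mathcal T^l_\pm\times\mathcal T^{l+1}_\pm$ meet every facet of both boxes. By (6) and (10), uniformly for $\xi\in R$,
$$G(\xi):=\frac{\Phi(K^l_\pm+\rho_l\xi)-K_\pm^{l+1}}{\rho_{l+1}}=J_0\xi+O(\kappa)+o(1),$$
where
$$J_0=\begin{pmatrix}1&-a/10&-4a/5\\0&59/60&-2/15\\0&17/240&2/3\end{pmatrix}$$
and $a\in[1/12,1/6]$ is the value of $Y_1$ at the corresponding point of (10). Consider the following six vectors in $R$.

| $k$ | $\xi$ | $J_0\xi$ | $\xi'$ | $J_0\xi'$ |
|---|---|---|---|---|
| 1 | $(1,1,0)$ | $(1-\frac a{10},\frac{59}{60},\frac{17}{240})$ | $(1,-1,0)$ | $(1+\frac a{10},-\frac{59}{60},-\frac{17}{240})$ |
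| 2 | $(0,6,0)$ | $(-\frac{3a}5,\frac{59}{10},\frac{17}{40})$ | $(0,6,-1)$ | $(\frac a5,\frac{181}{30},-\frac{29}{120})$ |
| 3 | $(0,0,1)$ | $(-\frac{4a}5,-\frac2{15},\frac23)$ | $(0,6,1)$ | $(-\frac{7a}5,\frac{173}{30},\frac{131}{120})$ |

In row $k$, the vector $\xi$ lies on the $k$-th upper facet of $R$, and $J_0\xi$ is interior. So $G(\xi)\in R$ for small $\kappa$.

The vector $J_0\xi'$ exceeds the $k$-th upper bound and satisfies all other bounds strictly. By the intermediate value theorem, $G$ maps a point of the segment $[0,\xi']$ into the $k$-th upper facet. The negatives of these vectors handle the lower facets. This proves the claim.

**Step 5: The box $Q$.** For $l\le u$, let $\mathcal S_l$ consist of the following pairs $(t,X)$ with $t\in I$:

- if $l<0.2u$, the pairs used by chains in step $l$;
- if $0.1u\le l<0.9u$, those with $(X,\Phi_t(X))\in\mathcal T^l_\pm\times\mathcal T^{l+1}_\pm$ for one of the signs;
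- if $l\ge0.8u$, the pairs $(t,P(\sigma_l(t)))$.

Let $Q^l=\Box\{X:(t,X)\in\mathcal S_l\}$ and $Q^{u+1}=\Box\mathcal E^{u+1}$. Then
$$Q^{l+1}=\Box\{\Phi_t(X):(t,X)\in\mathcal S_l\}.\tag{21}$$
Indeed, by Step 4 this needs checking only where one of the three families starts or ends. At $0.1u$ and $0.9u$, the tubes lie in $\Box\mathcal A^l$ and $\Box\mathcal E^l$, by (18) and (19). At $0.2u$ and $0.8u$, the sets $\mathcal A^l$ and $\mathcal E^l$ lie in the tubes, because $\rho_l=\varepsilon^2$ there.

In $Q$, the liquid variables of stripping tray $l$ range over $Q^l$. For $l\le u$, the vapor variables range over $\Box\{f(X):(t,X)\in\mathcal S_l\}$. Every other variable ranges over its values for $t\in I$ in the following assignment:

- the design variables are those of the candidate, and the stripping fixed point is $x^*(t)$;
- the feed tray has liquid $p(\sigma_{u+1}(t))$ and vapor $d(t)$, as do all rectifying trays and the rectifying fixed point;
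- the vapor below the feed tray is $f(p(\sigma_u(t)))$.

This gives (i).

**Step 6: Proof of (ii).** The assignments just listed satisfy (B3). They attain all bounds of the variables that (B3) constrains once the binaries are fixed.

Each pair in $\mathcal S_l$, together with $\nu(t)$ and $b(t)$, satisfies (B1). For $l\le u/20$, the inequality $Y^l\ge X^1$ holds because the points lie on true profiles. For larger $l$, we have $f(X)\ge(\frac1{12},\frac16,\frac7{24})-o(1)$ and $X^1=(0,0,\frac1{460})+o(1)$.

Every $t\in I$ occurs in $\mathcal S_l$; for $0.2u\le l<0.8u$, take $X=K^l_+$. Together with (21), this shows that all bounds in (B1) are attained.

A single inequality between two variables leaves a box unchanged if both their lower bounds and their upper bounds are ordered accordingly. For consecutive trays up to $u/20$, this follows from the monotonicity of true profiles. For $l\ge\sqrt u$, use (20) and $|\rho_{l+1}-\rho_l|\le\kappa\varepsilon^2$. They show that the bounds of each family, and hence those of $Q^l$, increase per step by at least
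$$(c-6\kappa)\varepsilon^2-O(u^3\delta)\ge c\varepsilon^2/2 .$$
This includes the step to $Q^{u+2}:=\{Z\}$. By (21), the vapor bounds on tray $l$ are the bounds of
$$(Q^{l+1}-W(\bar t))/\nu(\bar t),\qquad\text{up to }O(\delta).\tag{22}$$
So they increase as well.

Finally, $X^*(t)\ge Z$ shows that, for every $t$, the fixed point dominates the liquid and the vapor of tray $u+1$. This settles the remaining blocks (B2).

**Step 7: Proof of (iii).** Take the assignment of Step 5 for $\bar t$. Give stripping tray $l$ the liquid $m^l$ and the vapor
$$\bar Y^l=(m^{l+1}-W(\bar t))/\nu(\bar t).$$
By construction and (20), this point satisfies all constraints except the phase equilibrium on the trays $0.4u\le l<0.6u$.

The point lies in $Q$. For $l<0.2u$ and for $0.8u\le l\le u$, we have $(\bar t,m^l)\in\mathcal S_l$. On $[0.2u,0.8u]$, the point $m^l$ is within $O(\varepsilon^3)$ of the segment between the two centers. Its distance from the boundary of $Q^l$ is therefore at least $\varepsilon^2/2$, and (22) takes care of the vapor.

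Now fix $l\in[0.4u,0.6u)$ and $k$, and write $m=m^l$. By (15)–(17),
$$\bar Y^l_k-f_k(m)=O(\gamma\varepsilon\chi_k).\tag{23}$$
By (15) and (22), the liquid and vapor boxes extend at least $c\omega\chi_j$ to both sides of $m$ and $\bar Y^l$ in each coordinate $j$.

Let $\xi=\vartheta(\pi_1,\varepsilon\pi_2,\varepsilon\pi_3)$ with $\pi\in[-1,1]^3$ and $0\le\vartheta\le c'\omega$. For a small absolute constant $c'$, both points $(m\pm\xi,f_k(m\pm\xi))$ lie within the bounds. As $f_k$ is a ratio of affine functions, their midpoint is
$$\Big(m,\ f_k(m)-\frac{(\nabla f_k(m)\cdot\xi)\,q}{1-q^2}\Big),\qquad q=\frac{g^T\xi}{N(m)}=\frac{\vartheta\varepsilon(10\pi_1+\pi_2+8\pi_3)}{N(m)}.$$

For $k=2,3$ we restrict to $\pi_1=0$. Then $\nabla f_k(m)\cdot\xi=\vartheta\chi_k(\ell_k(\pi)+o(1))/\nu_0$, where
$$\ell_1=\pi_1,\qquad\ell_2=\frac{59\pi_2-8\pi_3}{60},\qquad\ell_3=\frac{17\pi_2+160\pi_3}{240}.$$
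In each case, $\ell_k$ is not proportional to $10\pi_1+\pi_2+8\pi_3$ on the admitted vectors $\pi$. The product of the two forms therefore takes both signs.

Varying $\vartheta$ shows that the midpoints cover all values within $c\omega^2\varepsilon\chi_k$ of $f_k(m)$. Since $\gamma\le\omega^3$ and $\omega$ is small, (23) shows that $\bar Y_k^l$ is among them. So the point belongs to the relaxation over $Q$. □
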